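# The exact range of smoothing parameters for consistency of mixed data canonical correlation analysis

Claude

*Autonomous unpublished manuscript*

Mixed data canonical correlation analysis (MDCANCOR) is known to be consistent when the predictor has more than four moments and the smoothing parameter satisfies $\alpha\to0$ and $\sqrt n\alpha\to\infty$. We replace this sufficient condition by a necessary and sufficient one. We consider independent, fully observed curves with $q\ge2$ moments, under the linearity condition and the usual smoothness and identifiability conditions. The $\chi_n$ response knots are either fixed, or quasi-uniform with $\chi_n=o(n/\log^3n)$ and a response density bounded above and below. The estimated directions are consistent in the covariance norm for every such model if and only if $\alpha\to0$ and $\alpha$ is at least of order
$$n^{2/q-2}\max\{\chi_n,\ n^{q/(2q-2)}\}.$$
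For four moments and at most $n^{2/3}$ knots, this boundary is $n^{-5/6}$. The result also covers regularized functional sliced inverse regression. Without the linearity condition, and with a fixed spline space of dimension at least three, the classical order $n^{-1/2}$ cannot be lowered under four moments.

AMS 2000 subject classifications: Primary 62G20; secondary 62G08, 62H20.

Keywords and phrases: Canonical correlation, Dimension reduction, Functional regression, Roughness penalty, Self-normalized sums.

## 1. INTRODUCTION

Let $y$ be a scalar response and $x$ a centered random element of $L^2([0,1])$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Dimension reduction for functional regression starts from the model
$$y=f(\langle\beta_1,x\rangle,\ldots,\langle\beta_K,x\rangle,\varepsilon),\tag{1}$$
where $f$ is unknown and $\varepsilon$ is independent of $x$. The span $E_K$ of the $\beta_j$ is the effective dimension reduction (EDR) space.

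Ferré and Yao [9] adapted sliced inverse regression (SIR) [15] to this model, and Ferré and Villa [8] gave a version with a roughness penalty (RFSIR). Wang, Lin and Zhang [21], building on Fung et al. [10], replaced the slices by splines and obtained MDCANCOR. Their Theorem 3.1 states consistency under $E\|x\|^{4+\delta}<\infty$ when
$$\alpha\to0,\qquad\sqrt n\,\alpha\to\infty.\tag{2}$$
Condition (2) goes back to Leurgans et al. [14] and is also used in [8], with four moments. It makes the penalty dominate the error of the sample covariance operator.

Later work has concentrated on convergence rates under additional structure. Wang and Lian [20] obtained the minimax rate for functional SIR in a reproducing kernel Hilbert space. Chen et al. [4] proved minimax optimality of truncated functional SIR under conditions on eigenvalue gaps and on the kurtosis of the principal component scores. Choi et al. [5] sharpened the rate of generalized SIR under eigenvalue decay. These results do not determine which smoothing parameters are valid when only a moment of $\|x\|$ is assumed.

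We answer that question under the conditions listed in Section 3. If $E\|x\|^q<\infty$ and there are $\chi_n$ knots, the exact lower boundary for $\alpha$ is
$$\omega_n=n^{2/q-2}\kappa_n,\qquad\kappa_n=\max\{\chi_n,\ n^{q/(2q-2)}\}.\tag{3}$$
The boundary is itself admissible, and no logarithmic factor separates necessity from sufficiency. No kurtosis or small-ball condition is imposed, and no rate of eigenvalue decay is prescribed.

At this boundary the penalized sample covariance need not approximate its population counterpart, even up to a constant factor. We therefore bound the stochastic terms directly in the sample norm. In the usual self-normalized inequalities [1, 3], predictable vectors are multiplied by centered scalars. Here the vectors themselves are centered, and they may be asymmetric and heavy-tailed. We use the recursion of Lai and Wei [12] and show that the derivative penalty makes the contributions of high-leverage observations summable. The counterexamples exploit rare observations, whose harmful effect on least squares was studied by Vaškevičius and Zhivotovskiy [19].

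Section 2 describes the estimator, and Section 3 states the main results. Section 4 examines the linearity condition, and Section 5 concludes. All theorems are proved in the Appendix.

## 2. THE MDCANCOR METHOD

### 2.1 Canonical directions

Fix integers $m,l\ge1$. Let $S$ be the Sobolev space of order $m$ on $[0,1]$, and let $\Gamma=E(x\otimes x)$. Put
$$J(u,v)=\langle u^{(m)},v^{(m)}\rangle,\qquad\|u\|_S^2=\|u\|^2+J(u,u),\qquad\|u\|_\Gamma^2=\langle\Gamma u,u\rangle.$$
For any bilinear form we abbreviate, for example, $J(u,u)$ to $J(u)$.

The response takes values in $[0,1]$. Let $\mathcal G_n$ be the space of splines of order $l$ with $\chi_n\ge1$ distinct, nonrandom interior knots. If the knots do not depend on $n$, let $G$ be the mean-square projection onto $\{g(y):g\in\mathcal G_n\}$. If $\chi_n\to\infty$, let $G=E(\cdot\mid y)$.

Write $z_j=\langle x,\beta_j\rangle$ and $z=(z_1,\ldots,z_K)^T$. We choose the basis of $E_K$ so that
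$$\operatorname{var}(z)=I,\qquad\operatorname{var}(Gz)=\Lambda=\operatorname{diag}(\lambda_1,\ldots,\lambda_K),\qquad\lambda_1\ge\cdots\ge\lambda_K.$$
The linearity condition is the following.

(A1) For each $u\in L^2([0,1])$, $E(\langle x,u\rangle\mid z)$ is linear in $z$.

Under (A1), $E(x\mid z)=\sum_jz_j\Gamma\beta_j$. Since $\varepsilon$ is independent of $x$,
$$w=x-\sum_{j=1}^Kz_j\Gamma\beta_j\quad\text{satisfies}\quad E(w\mid z,y)=0.\tag{4}$$
Hence the $\beta_j$ successively maximize $\operatorname{var}(G\langle x,\beta\rangle)/\|\beta\|_\Gamma^2$. They are the canonical directions, and the $\lambda_j$ are the squared canonical correlations.

### 2.2 Estimation of the canonical directions

Let $(x_i,y_i)$, $i\le n$, be independent copies of $(x,y)$. We write $|\cdot|$ for the Euclidean norm, $\langle v,v'\rangle_n=v^Tv'/n$ and $|v|_n^2=\langle v,v\rangle_n$. The vector $v^c$ is $v$ minus its mean. Inside these expressions, a random variable is identified with the vector of its $n$ sample values.

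Put $X\beta=(\langle x_i,\beta\rangle)_{i\le n}$. Let $P$ be the orthogonal projection onto $\{(g(y_i))_{i\le n}:g\in\mathcal G_n\}$, a space that contains the constants. Define
$$A(\beta,u)=\langle(PX\beta)^c,(PXu)^c\rangle_n,\qquad Q(\beta,u)=\langle(X\beta)^c,(Xu)^c\rangle_n+\alpha J(\beta,u).$$
After maximization over the spline coefficients, the MDCANCOR criterion is $A(\beta)/Q(\beta)$. As in Theorem 3.1 of [21], we maximize over $S$ and take $K$ as known. The successive $Q$-orthonormal maximizers $\hat\beta_j$ and the maxima $\hat\lambda_j$ satisfy
$$A(\hat\beta_j,u)=\hat\lambda_jQ(\hat\beta_j,u)\qquad\text{for all }u\in S.\tag{5}$$
The estimated transformation $\hat g_j\in\mathcal G_n$ has sample values $(PX\hat\beta_j)^c$, up to scale. For $l=1$ the splines are step functions, and the method is RFSIR.

## 3. ASYMPTOTIC PROPERTIES

For $q\ge2$, let $\mathcal M_q$ be the class of models (1) that satisfy (A1) and the following assumptions.

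(A2) $E\|x\|^q<\infty$.

(A3) There is $\rho>0$ such that $\|u\|_\Gamma^2+J(u)\ge\rho\|u\|^2$ for all $u\in S$.

(A4) $\beta_1,\ldots,\beta_K\in S$ and $\lambda_1>\cdots>\lambda_K>0$.

(A5) If $\chi_n\to\infty$, then $y$ has a density bounded away from zero and infinity on $[0,1]$.

The knots are subject to one condition.

(A6) Either the knots do not depend on $n$, or $\chi_n\to\infty$, $\chi_n(\log n)^3/n\to0$, and the ratio of the longest to the shortest knot interval is bounded.

The sample covariance operator converges to $\Gamma$ in norm. By (A3), with probability tending to one, $Q$ is equivalent to $\|\cdot\|_S^2$ for every $\alpha>0$. Since $A$ has finite rank, the maximizers then exist.

**Definition** ([14, 21]). The estimator $\hat\beta_j$ *converges in the $\Gamma$-norm* to $\beta_j$ if $\operatorname{cor}^2(\langle x,\hat\beta_j\rangle,\langle x,\beta_j\rangle)\to1$ in probability. Correlations are computed for a new observation, with the sample held fixed.

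**Theorem 3.1.** *Let $q\ge2$, assume* (A6)*, and let $\alpha=\alpha_n>0$ be nonrandom. The following are equivalent.*

(i) *For every model in $\mathcal M_q$ and every $j\le K$, $\hat\beta_j$ converges in the $\Gamma$-norm to $\beta_j$.*

(ii) *$\alpha_n\to0$ and $\liminf_n\alpha_n/\omega_n>0$, with $\omega_n$ given by* (3).

*If* (ii) *fails, then* (i) *fails for a single model with $K=1$ that does not depend on $n$.*

The next theorem strengthens the sufficiency part. Put $\tau_n=n^{2/q-1}$.

**Theorem 3.2.** *Let $q>2$ and assume* (A1)–(A6)*. Let $\alpha>0$ be any function of the data such that $\alpha\xrightarrow{p}0$ and $\omega_n/\alpha=O_p(1)$. Then, for $j\le K$, $\hat\beta_j$ converges in the $\Gamma$-norm to $\beta_j$, and*
$$\hat\lambda_j\xrightarrow{p}\lambda_j,\qquad\operatorname{cor}^2(\langle x,\hat\beta_j\rangle,\hat g_j(y))\xrightarrow{p}\lambda_j,\qquad\hat\lambda_{K+1}\xrightarrow{p}0.$$
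*If $\alpha$ is nonrandom, then also*
$$\min_{\beta\in E_K}\|\hat\beta_j-\beta\|_\Gamma^2=O_p\left[\Big(1+\frac{\tau_n}{\alpha}\Big)\left\{\alpha+\Big(\frac{\alpha^{-1/(2m+1)}+\tau_n/\alpha}{n}\Big)^{1-2/q}\right\}\right].\tag{6}$$

Theorem 3.2 is proved in Appendix A.2, and Theorem 3.1 in Appendix A.3.

**Remark.** The boundary does not depend on $m$ or $l$. It is unaffected by the knots until their number exceeds $n^{q/(2q-2)}$, and it then grows linearly in $\chi_n$.

| Moments $q$ | Boundary $\omega_n$ | Valid for $\chi_n$ up to |
|---|---|---|
| 3 | $n^{-7/12}$ | $n^{3/4}$ |
| 4 | $n^{-5/6}$ | $n^{2/3}$ |
| 6 | $n^{-16/15}$ | $n^{3/5}$ |
| 8 | $n^{-33/28}$ | $n^{4/7}$ |

For $q\ge4$ we have $\omega_n=o(n^{-1/2})$ under (A6), so the range in Theorem 3.1 strictly contains (2). For $q>3+\sqrt5$ and $\chi_n\le n^{q/(2q-2)}$, it contains sequences with $n\alpha\to0$. For $q=2$, eventually $\omega_n=1$, and no nonrandom sequence is consistent throughout $\mathcal M_2$.

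**Remark.** We assume no smoothness of the conditional moments of $x$ given $y$. When $\chi_n\le n^{q/(2q-2)}$, the smoothness conditions of [21] would not lower the boundary. In the corresponding counterexample, $y$ is uniform, $E(x\mid y)$ is linear and $E(\|x\|^2\mid y)$ is quadratic.

## 4. THE ROLE OF THE LINEARITY CONDITION

Canonical directions can be defined without (A1), which is usually invoked only to place them in the EDR space. The next result shows that (A1) also reduces the amount of smoothing needed.

**Theorem 4.1.** *Let $q\ge2$, and let the knots be fixed with $\chi_n+l\ge3$. Suppose that $\alpha_n$ is nonrandom and $\liminf_n\alpha_n/\tau_n=0$. Then there is a model* (1) *with $K=1$, satisfying* (A2)–(A5) *but not necessarily* (A1)*, in which $\beta_1$ is the unique first canonical direction up to scale and $\hat\beta_1$ does not converge to it in the $\Gamma$-norm.*

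The proof is in Appendix A.4. For $q=4$ we have $\tau_n=n^{-1/2}$. The improvement from $n^{-1/2}$ to $n^{-5/6}$ therefore depends on the linearity condition.

## 5. CONCLUSION

Under (A1)–(A6), we have characterized the nonrandom smoothing parameters for which MDCANCOR and RFSIR are consistent in every model. Theorem 3.2 also justifies any data-driven choice, including cross-validation, from an interval $[\omega_n,\epsilon_n]$ with $\epsilon_n\to0$.

We do not claim that the rate (6) is minimax. The proof uses $m\ge1$, so it does not cover the ridge penalty. We also leave open whether the logarithmic factor in (A6) can be removed.

## APPENDIX A. PROOF OF THEOREMS

The letters $c$ and $C$ denote positive constants that do not depend on $n$. For operators, $\|\cdot\|$ is the operator norm and $\preceq$ is the semidefinite order.

We use the following standard fact [11, Section 2.8]. There is an orthonormal basis $(\phi_j)$ of $L^2([0,1])$, contained in $S$, such that for $u\in S$,
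$$J(u)=\sum_j\nu_j\langle u,\phi_j\rangle^2,\qquad0=\nu_1=\cdots=\nu_m<\nu_{m+1}\le\cdots,\qquad1+\nu_j\ge cj^{2m}.$$

### A.1 Preliminary lemmas

**Lemma A.1.** *Assume* (A5) *and* (A6)*. With probability tending to one,*
$$\max_iP_{ii}\le\frac{C\chi_n}n,\qquad\max_i\sum_j|P_{ij}|\le C,\qquad Eg(y)^2\le2|g(y)|_n^2\ \text{ for all }g\in\mathcal G_n.\tag{7}$$
*Moreover, $|P\zeta-G\zeta|_n\xrightarrow{p}0$ for each square integrable function $\zeta$ of $(x,y)$.*

*Proof.* For fixed knots, take a basis of $\mathcal G_n$, modulo null functions, that is orthonormal for the law of $y$. Its elements are bounded, and all the claims follow from the law of large numbers.

Let $\chi_n\to\infty$, and let $B(y)$ be the vector of B-splines, which are nonnegative and sum to one. By (A5) and the $L^2$ stability of B-splines [7, Chapter 5], the eigenvalues of $\Sigma=EB(y)B(y)^T$ lie in $[c/\chi_n,C/\chi_n]$. The matrix Chernoff inequality [18] says that an average of $n$ independent positive semidefinite $D\times D$ matrices with mean $I$ and norm at most $R$ has spectrum in $[1/2,2]$ with probability at least $1-2De^{-cn/R}$. Apply it to $\Sigma^{-1/2}B(y_i)B(y_i)^T\Sigma^{-1/2}$, with $R=C\chi_n$. The sample Gram matrix then satisfies $\Sigma/2\preceq\hat\Sigma\preceq2\Sigma$ with probability tending to one. Since $P_{ij}=B(y_i)^T\hat\Sigma^{-1}B(y_j)/n$, the first and third bounds in (7) follow.

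A positive definite matrix $\hat\Sigma$ of bounded bandwidth and condition number satisfies $|(\hat\Sigma^{-1})_{jk}|\le C\|\hat\Sigma^{-1}\|e^{-c|j-k|}$ [6]. Thus the absolute row sums of $\hat\Sigma^{-1}$ are at most $C\chi_n$. Also, $n^{-1}\sum_iB_k(y_i)$ is a row sum of the band matrix $\hat\Sigma$, so it is at most $C/\chi_n$. This proves the second bound.

Finally, put $\eta=\zeta-G\zeta$. Then
$$E(|P\eta|_n^2\mid y_1,\ldots,y_n)=n^{-1}\sum_iP_{ii}E(\eta_i^2\mid y_i)=O_p(\chi_n/n).$$
Choose $g_n\in\mathcal G_n$ with $E(g_n(y)-G\zeta)^2\to0$. Then $|(I-P)G\zeta|_n\le|G\zeta-g_n(y)|_n=o_p(1)$. □

For the next two lemmas, fix $\mu>0$ and let $w_1,\ldots,w_n\in L^2([0,1])$. Define square summable sequences $v_t$ and their sequential leverages by
$$v_t=\Big(\frac{\langle w_t,\phi_j\rangle}{\sqrt{\mu(1+\nu_j)}}\Big)_{j\ge1},\quad M_t=I+\sum_{i\le t}v_iv_i^T,\quad\gamma_t=v_t^TM_{t-1}^{-1}v_t,\quad h_t=\frac{\gamma_t}{1+\gamma_t}.$$
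For $\mathcal I\subset\{1,\ldots,n\}$, put
$$s_{\mathcal I}=\frac1\mu\sum_{t\in\mathcal I}\|w_t\|^2,\qquad d=s_{\{1,\ldots,n\}}^{1/(2m+1)},\qquad r=\frac1\mu\Big(\sum_{t\le n}\|w_t\|^{2q}\Big)^{1/q}.$$
Hölder's inequality gives $s_{\mathcal I}\le|\mathcal I|^{1-1/q}r$.

The next proof applies the determinant identity of [12] to subsets of the sample, a device familiar from linear bandits [13, Chapter 19].

**Lemma A.2.** *Let $L=2e^{2m+1}$. With constants depending only on $m$ and $q$,*
$$\sum_{t\in\mathcal I}h_t\le Cs_{\mathcal I}^{1/(2m+1)}\quad\text{for all }\mathcal I,\qquad\sum_{t\le n}\sqrt{\gamma_t}\,1\{\gamma_t>L\}\le C\sqrt r.$$

*Proof.* Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $\sum_{t\in\mathcal I}v_tv_t^T$. The sum of the first $i$ eigenvalues is at least the sum of the first $i$ diagonal entries. Hence $\sum_{j>i}\sigma_j\le s_{\mathcal I}/(1+\nu_{i+1})$. Taking $i=\lfloor j/2\rfloor$ gives $\sigma_j\le Cs_{\mathcal I}j^{-2m-1}$.

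Deleting the observations outside $\mathcal I$ can only increase $\gamma_t$ for $t\in\mathcal I$. The identity $\det(M+vv^T)=(1+v^TM^{-1}v)\det M$, applied on the span of the remaining vectors, therefore gives
$$\prod_{t\in\mathcal I}(1+\gamma_t)\le\prod_{j\le|\mathcal I|}(1+\sigma_j)\le\prod_{j\le|\mathcal I|}(1+Cs_{\mathcal I}j^{-2m-1}).\tag{8}$$
Now $h_t\le\log(1+\gamma_t)$ and $\int_0^\infty\log(1+st^{-2m-1})\,dt=Cs^{1/(2m+1)}$. This proves the first claim.

For the second, let $\mathcal I$ index the $k$ largest leverages, and let $\gamma_{(k)}$ be the smallest of these. The $j$th factor on the right of (8) is at most $(k/j)^{2m+1}(1+Crk^{-2m-1/q})$. Since $k!\ge(k/e)^k$,
$$1+\gamma_{(k)}\le e^{2m+1}(1+Crk^{-2m-1/q}).$$
If $\gamma_{(k)}>L$, it follows that $\sqrt{\gamma_{(k)}}\le C\sqrt r\,k^{-m-1/(2q)}$. This is summable in $k$ because $m\ge1$. □

Put $Wu=(\langle w_t,u\rangle)_{t\le n}$. For a matrix $F$ with rows $e_1^T,\ldots,e_n^T$, define
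$$T(F)=\sup_{0\ne u\in S}\frac{|F^TWu|^2}{|Wu|^2+\mu\|u\|_S^2}.$$
The map $F\mapsto T(F)^{1/2}$ is a seminorm, and it is at most $\|F\|$.

**Lemma A.3.** *Let $w_1,\ldots,w_n$ be independent and centered, with finite second moments, and let $F$ be nonrandom. Put $\bar r=Er$ and $\bar d=Ed$. The following hold with $C$ and $n_0$ depending only on $m$ and $q$.*

(a) *If $F$ has one column and $\max_t|e_t|\le B$, then for $s\ge1$,*
$$\Pr\{T(F)>sB^2(1+\bar d+\bar r)\}\le Cs^{-1/2}.$$

(b) *If $F^TF=I$ and $\max_t|e_t|^2\le1/N$ for an integer $N\ge\max\{\bar r,(\log n)^3\}$, then for $n\ge n_0$,*
$$ET(F)\le C\big\{(\bar r/N)^{1/2}+N^{-1/6}(\log n)^{1/2}\big\}.$$

*Proof.* Let $E_{t-1}$ denote expectation given $w_1,\ldots,w_{t-1}$. Put
$$U_t=\sum_{i\le t}v_ie_i^T,\qquad T_t=U_t^TM_t^{-1}U_t,\qquad p_t=U_{t-1}^TM_{t-1}^{-1}v_t.$$
Expanding $u$ in the basis $(\phi_j)$ shows that $T(F)=\|T_n\|$, and similarly $\|T_t\|\le\|F\|^2$. Moreover, $E_{t-1}p_t=0$ and $|p_t|^2\le\gamma_t\|T_{t-1}\|$. The Sherman–Morrison formula gives
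$$T_t-T_{t-1}=e_te_t^T-(1-h_t)(e_t-p_t)(e_t-p_t)^T.\tag{9}$$

Let $\tilde p_t=p_t1\{\gamma_t\le L\}$ and $c_0=1/(2+2L)$. We claim that
$$T_t-T_{t-1}\preceq e_t\tilde p_t^T+\tilde p_te_t^T-c_0\tilde p_t\tilde p_t^T+Ch_te_te_t^T.\tag{10}$$
If $\gamma_t>L$, then $h_t\ge1/2$, and (9) is at most $2h_te_te_t^T$. If $\gamma_t\le L$, expand (9) and use $1-h_t\ge2c_0$ together with
$$-h_t(e_tp_t^T+p_te_t^T)\preceq c_0p_tp_t^T+c_0^{-1}h_t^2e_te_t^T.$$
This proves (10).

Put $b_t=E_{t-1}[\sqrt{\gamma_t}\,1\{\gamma_t>L\}]$. From $E_{t-1}p_t=0$ and Lemma A.2,
$$|E_{t-1}\tilde p_t|\le\|T_{t-1}\|^{1/2}b_t,\qquad E\sum_tb_t\le C\sqrt{\bar r},\qquad E\sum_th_t\le C\bar d.\tag{11}$$

(a) Let $R=sB^2(1+\bar d+\bar r)$. Let $\sigma$ be the first $t$ with $T_t>R$, or $n$ if there is none. The event $\{t\le\sigma\}$ is determined by $w_1,\ldots,w_{t-1}$, and on it $T_{t-1}\le R$. Summing (10) up to $\sigma$ and using (11) gives
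$$ET_\sigma\le CB\sqrt{R\bar r}+CB^2\bar d.$$
Thus $\Pr(T_n>R)\le ET_\sigma/R\le Cs^{-1/2}$.

(b) We use the trace exponential method of Ahlswede and Winter [2]. Here $\|T_t\|\le1$, so $|\tilde p_t|^2\le\min\{L,(1+L)h_t\}$. Put
$$\theta=N^{1/6}(\log n)^{1/2},\qquad Y_t=\theta(e_t\tilde p_t^T+\tilde p_te_t^T).$$
Since $1\le\theta\le N^{1/3}$, for large $n$ we have $\|Y_t\|\le1/2$ and $2\theta/N\le c_0$. Also,
$$Y_t^2\preceq2\theta^2\{(1+L)h_te_te_t^T+N^{-1}\tilde p_t\tilde p_t^T\}.\tag{12}$$
The inequality $e^{a-a^2}\le1+a$ for $|a|\le1/2$, together with (11), gives
$$E_{t-1}\exp(Y_t-Y_t^2)\preceq(1+2\theta N^{-1/2}b_t)I.$$
The Golden–Thompson inequality states that $\operatorname{tr}e^{V+V'}\le\operatorname{tr}(e^Ve^{V'})$ for symmetric matrices. It follows that
$$\exp\Big(-2\theta N^{-1/2}\sum_{i\le t}b_i\Big)\operatorname{tr}\exp\Big(\sum_{i\le t}(Y_i-Y_i^2)\Big)$$
is a supermartingale. Its initial value is at most $n$. Hence, with probability at least $1-1/n$,
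$$\sum_t(Y_t-Y_t^2)\preceq\Big(2\log n+2\theta N^{-1/2}\sum_tb_t\Big)I.$$
Insert this bound and (12) into the sum of (10). The coefficient of $\sum_t\tilde p_t\tilde p_t^T$ is $2\theta/N-c_0\le0$, so
$$\|T_n\|\le\frac{2\log n}\theta+\frac2{\sqrt N}\sum_tb_t+C\theta\Big\|\sum_th_te_te_t^T\Big\|.\tag{13}$$

For a unit vector $a$, the weights $(a^Te_t)^2$ sum to one and are at most $1/N$. The last norm in (13) is therefore at most the average of the $N$ largest $h_t$. By Lemma A.2 this average is at most $CN^{-1}(Nr)^{1/(2m+1)}$. Its expectation is at most $CN^{-1/3}$, since $\bar r\le N$ and $m\ge1$. Taking expectations in (13), and using $\|T_n\|\le1$ on the exceptional event, proves (b). □

The last lemma passes from the sample norm to the population norm. Its proof is Rudelson's argument [17], with the Schatten exponent held at $q$.

**Lemma A.4.** *Under* (A2)*, uniformly in $u\in L^2([0,1])$,*
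$$\|u\|_\Gamma^2\le2|Xu|_n^2+O_p(\tau_n)\|u\|^2.$$

*Proof.* For $t\ge1$, put $V=n\Gamma+t^2n^{2/q}I$ and $\xi_i=V^{-1/2}x_i$. Let
$$\Delta=\Big\|\sum_i(\xi_i\otimes\xi_i-E\,\xi_i\otimes\xi_i)\Big\|.$$
The operator $\Xi u=(\langle\xi_i,u\rangle)_{i\le n}$ satisfies $\|\Xi\|^2\le1+\Delta$.

Write $\|\cdot\|_{(q)}$ for the Schatten norm. For self-adjoint finite rank operators $V_i$ and independent random signs $\epsilon_i$, the noncommutative Khintchine inequality [16] states that
$$E\Big\|\sum_i\epsilon_iV_i\Big\|_{(q)}\le C_q\Big\|\Big(\sum_iV_i^2\Big)^{1/2}\Big\|_{(q)},\qquad q\ge2.$$
For $V_i=\xi_i\otimes\xi_i$, the norm on the right equals $\|\operatorname{diag}(\|\xi_i\|)\,\Xi\|_{(q)}$, which is at most $\|\Xi\|(\sum_i\|\xi_i\|^q)^{1/q}$. Also $E\sum_i\|\xi_i\|^q\le t^{-q}E\|x\|^q$.

Symmetrization and the Cauchy–Schwarz inequality now give $E\Delta\le C(1+E\Delta)^{1/2}/t$. Since $E\Delta$ is finite, $E\Delta\le C/t$. Thus $\Delta\le1/2$ with probability at least $1-C/t$. On that event, $\|u\|_\Gamma^2\le2|Xu|_n^2+t^2\tau_n\|u\|^2$ for all $u$. □

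### A.2 Proof of Theorem 3.2

*Proof.* (i) Stochastic terms. Put $\bar\alpha=\alpha$ if $\alpha$ is nonrandom, and $\bar\alpha=\omega_n$ otherwise. In both cases $\bar\alpha\to0$, $\bar\alpha\ge c\omega_n$ and $\bar\alpha/\alpha=O_p(1)$. The sequence $H_n=n^{(q-2)/(2q-2)}$ tends to infinity and satisfies
$$\frac{\tau_n}{\omega_n}=\frac n{\kappa_n}\le H_n,\qquad\omega_n\ge H_n^{-3+2/q},\qquad\Big(\frac{H_n}n\Big)^{1-2/q}=\frac1{H_n}.\tag{14}$$

Condition on $\mathcal F=\sigma\{(z_i,y_i):i\le n\}$. By (4), the $w_i$ are conditionally independent and centered. We apply Lemma A.3 with $\mu=n\bar\alpha$, so that $\bar r$ and $\bar d$ are now $\mathcal F$-measurable.

Since $E\|w\|^q<\infty$, we have $E\max_i\|w_i\|^q=o(n)$. The Cauchy–Schwarz and Jensen inequalities give
$$\mu Er\le\Big(E\max_i\|w_i\|^q\Big)^{1/q}\Big(E\sum_i\|w_i\|^q\Big)^{1/q}=o(n^{2/q}).$$
By (14) and $m\ge1$, it follows that
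$$\bar r=o_p(\tau_n/\bar\alpha)=o_p(n/\kappa_n),\qquad\bar d=O_p(\bar\alpha^{-1/(2m+1)})=o_p(H_n).\tag{15}$$
Put $D=1+\bar d+\bar r$ and $\delta_n^2=(D/n)^{1-2/q}$. Then $D=o_p(H_n)$, and so
$$\delta_n^2=o_p(1/H_n).\tag{16}$$

Define $R(u)^2=|Wu|_n^2+\alpha\|u\|_S^2$. The denominator in $T(F)$ is at most $n\max(1,\bar\alpha/\alpha)R(u)^2$.

First let the columns of $F$ be an orthonormal basis of the range of $P$, so that $|e_t|^2=P_{tt}$. By (7), we may take $N=\lfloor n/(C\chi_n)\rfloor$. Then $N/(\log n)^3\to\infty$ by (A6), and $\bar r/N\xrightarrow{p}0$ by (15). Lemma A.3(b) yields
$$|PWu|_n\le o_p(1)R(u)\qquad\text{uniformly in }u\in S.\tag{17}$$

Next let $e$ be the vector of ones, the sample vector of some $z_j$, or its projection $Pz_j$. Each is $\mathcal F$-measurable and satisfies $\sum_i|e_i|^q=O_p(n)$. For $Pz_j$ this follows from Hölder's inequality, because $P$ is symmetric with bounded absolute row sums.

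Split the entries of $e$ at the level $B=(n/D)^{1/q}$. Apply Lemma A.3(a) to the entries with $|e_i|\le B$, and the bound $T(F)\le\|F\|^2$ to the others. This gives
$$T(e)/n=O_p(B^2D/n+B^{2-q})=O_p(\delta_n^2).$$
Therefore, for each of these finitely many vectors,
$$|\langle e,Wu\rangle_n|\le O_p(\delta_n)R(u)\qquad\text{uniformly in }u\in S.\tag{18}$$

(ii) Eigenvalues. Write each $\beta\in S$ as $\beta_a+u$, where $\beta_a=\sum_ja_j\beta_j$ and $a_j=\langle\Gamma\beta_j,\beta\rangle$. Then
$$Xu=Wu,\qquad X\beta=Za+Wu,\qquad\|\beta\|_\Gamma^2=|a|^2+\|u\|_\Gamma^2,$$
where $Z$ is the $n\times K$ matrix of sample values of $z$.

Put $Q_0(u)=|Wu|_n^2+\alpha J(u)$. With probability tending to one, $\alpha\le1$ and $\|n^{-1}\sum_ix_i\otimes x_i-\Gamma\|\le\rho/2$. On this event (A3) gives $Q_0(u)\ge\alpha\rho\|u\|^2/2$, so
$$cR(u)^2\le Q_0(u)\le R(u)^2.$$
We also have $\alpha J(\beta_a)\le C\alpha|a|^2$ and $\alpha|J(\beta_a,u)|\le C\sqrt\alpha\,|a|R(u)$. Combining these bounds with (17), (18), Lemma A.1 and the law of large numbers gives, uniformly in $\beta\in S$,
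$$\begin{aligned}Q(\beta)&=(1+o_p(1))\{|a|^2+Q_0(u)\},\\ A(\beta)&=a^T\Lambda a+o_p(1)\{|a|^2+Q_0(u)\}.\end{aligned}\tag{19}$$

Equip $S$ with the squared Hilbert norm $|a|^2+Q_0(u)$. By (19), the operators representing $Q$ and $A$ differ from $I$ and $\Lambda\oplus0$ by $o_p(1)$ in norm. The min–max principle gives $\hat\lambda_j\xrightarrow{p}\lambda_j$ for $j\le K$, and $\hat\lambda_{K+1}\xrightarrow{p}0$.

Fix $j\le K$ and write $\hat\beta_j=\beta_{\hat a}+\hat u$. In this Hilbert norm, $\hat\beta_j$ has length $1+o_p(1)$, and (5) gives $(\Lambda\oplus0-\lambda_jI)\hat\beta_j=o_p(1)$. By (A4), after a choice of sign, $\hat a$ converges in probability to the $j$th coordinate vector.

(iii) Directions. Take $u=\hat u$ in (5) to obtain
$$\hat\lambda_jQ(\hat u)-A(\hat u)=A(\beta_{\hat a},\hat u)-\hat\lambda_jQ(\beta_{\hat a},\hat u).$$
By (19), the left side is at least $cR(\hat u)^2$ with probability tending to one. The right side equals
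$$\langle(PZ\hat a)^c-\hat\lambda_j(Z\hat a)^c,W\hat u\rangle_n-\hat\lambda_j\alpha J(\beta_{\hat a},\hat u),$$
which is $O_p(\delta_n+\sqrt\alpha)R(\hat u)$ by (18). Hence $R(\hat u)^2=O_p(\alpha+\delta_n^2)$.

Since $\|\hat u\|^2\le R(\hat u)^2/\alpha$, Lemma A.4 gives
$$\|\hat u\|_\Gamma^2=O_p\{(1+\tau_n/\alpha)(\alpha+\delta_n^2)\}.\tag{20}$$
Together with (15), this proves (6). By (14), $\tau_n/\alpha=O_p(H_n)$. Since $\tau_n\to0$, (16) shows that (20) is $o_p(1)$. Thus
$$\operatorname{cor}^2(\langle x,\hat\beta_j\rangle,z_j)=\frac{\hat a_j^2}{|\hat a|^2+\|\hat u\|_\Gamma^2}\xrightarrow{p}1.$$

Finally, $|W\hat u|_n=o_p(1)$ and Lemma A.1 give $|\hat g_j(y)-Gz_j|_n=o_p(1)$. Choose $g_n\in\mathcal G_n$ with $E(g_n(y)-Gz_j)^2\to0$, and apply the last bound in (7) to $\hat g_j-g_n$. It follows that the mean-square distance between $\hat g_j(y)$ and $Gz_j$ tends to zero in probability. Since $\operatorname{cor}^2(z_j,Gz_j)=\lambda_j$, the proof is complete. □

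### A.3 Proof of Theorem 3.1

*Proof.* Condition (ii) cannot hold for $q=2$. For $q>2$, it implies (i) by Theorem 3.2. We now assume (i) and prove (ii).

In each model below, the conditional mean of the index is strictly increasing in $y$. Since $\mathcal G_n$ contains a nonconstant monotone function, $\lambda_1>0$.

**The smoothing parameter must vanish.** Let $x=\sum_{j\le m+1}\xi_j\phi_j$ with independent standard normal coefficients. Put $\beta_1=(\phi_1+\phi_{m+1})/\sqrt2$ and $y=\Phi(z_1)$, where $\Phi$ is the normal distribution function. This model belongs to $\mathcal M_q$.

For $u=\phi_{m+1}-\phi_1$, the variable $\langle x,u\rangle$ is independent of $(z_1,y)$. Hence $|PXu|_n=o_p(1)$. Also $\hat\lambda_1\ge A(\phi_1)/Q(\phi_1)\xrightarrow{p}\lambda_1/2$.

By (i), we may rescale $\hat\beta_1$ so that its first $m+1$ coefficients converge to those of $\beta_1$. Equation (5) then gives $\alpha_n\nu_{m+1}\{1/\sqrt2+o_p(1)\}=o_p(1)$. Thus $\alpha_n\to0$.

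**A construction below the boundary.** Suppose that $\alpha_n/\omega_n\to0$ along an infinite set $\mathcal N$. After passing to a subset, one of the following holds throughout $\mathcal N$:
$$\text{(I) }\ \chi_n\le n^{q/(2q-2)},\qquad\text{(II) }\ \chi_n>n^{q/(2q-2)}.$$
We choose increasing $n_k\in\mathcal N$ and probabilities $p_k$ recursively, and put
$$\pi_k=\frac1{kn_kp_k},\qquad s_k=2^{-k}\pi_kn_k^{1/q}.$$
The predictor is
$$x=\zeta\phi_1+\sum_{j=2}^m\xi_j\phi_j+\sum_{k\ge1}\psi_k(\zeta)\eta_k\phi_{m+k}.\tag{21}$$
The $\xi_j$ are random signs. The variable $\eta_k$ equals $1$ with probability $1-\pi_k$ and $-(1-\pi_k)/\pi_k$ with probability $\pi_k$. These variables are centered, and are independent of each other and of $(\zeta,y)$. The remaining ingredients depend on the case.

*Case I.* Choose $L_k\ge4^k$ such that
$$k\chi_n\le4^{-k}L_k^{1-2/q}\kappa_n\qquad\text{for all large }n\in\mathcal N.$$
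This is possible for $q>2$ because $\chi_n\le\kappa_n$, and for $q=2$ because $\chi_n=o(n)$ and $\kappa_n=n$. Put $p_k=L_k/\kappa_{n_k}$ and $B_k=2^{-k}p_k^{-1/q}$. Since $\kappa_n^{2-2/q}=n$, taking $n_k$ large ensures that $B_k>B_{k-1}$, with $B_0=1$, and that
$$n_kp_kB_k^2\ge k\chi_{n_k},\qquad p_kB_k^2/\pi_k=k4^{-k}L_k^{2-2/q}\ge k.\tag{22}$$

Let $y$ be uniform on $[0,1]$. Independently of $y$, choose the label $k\ge1$ with probability $p_k$, and the label $0$ with the remaining probability. For the label $0$, put $\zeta=y-1/2$. For the label $k$, put $\zeta=\pm B_k$ with an independent random sign. Define
$$\psi_k(\zeta)=s_k\operatorname{sign}(\zeta)1\{|\zeta|=B_k\}.$$
This law has the form (1): $y=\zeta+1/2$ when $|\zeta|\le1/2$, and $y$ is an independent uniform variable otherwise. Also $E|\zeta|^q\le1+\sum_k2^{-kq}$.

*Case II.* Let $\zeta$ be uniform on $(-1,1)$, and let $y$ be its fractional part. Then $E(\zeta\mid y)=y-1/2$ and $\lambda_1=1/4$. Take one B-spline $g_k$ from the basis of $\mathcal G_{n_k}$. Let $p_k$ be the length of its support, and put $\psi_k(\zeta)=s_kg_k(y)$. Recall that $0\le g_k\le1$ and $\int g_k=p_k/l$.

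In both cases,
$$|\psi_k|\le s_k,\qquad\Pr\{\psi_k(\zeta)\ne0\}=p_k,\qquad E\psi_k(\zeta)^2\ge l^{-2}p_ks_k^2.$$
For fixed $k$, as $n_k$ increases, $p_k$ has exact order $1/\kappa_{n_k}$. Therefore $p_ks_k^2=4^{-k}k^{-2}n_k^{2/q-2}/p_k$ has exact order $\omega_{n_k}$. With $n_0=1$, we can thus take $n_k$ so large that
$$n_kp_k\ge4^k,\qquad n_{k-1}p_k\le2^{-k-1},\qquad\alpha_{n_k}\nu_{m+k}\le p_ks_k^2/k.\tag{23}$$
In Case I, the first inequality follows from $L_k\ge4^k$ and $\kappa_n\le n$. Note that (23) gives $\sum_kp_k\le1/2$ and $\pi_k\le1/4$.

We impose one more requirement on $n_k$. The joint law of coordinates $2,\ldots,m+k-1$ of $x$ is fixed by the earlier choices. We take $n_k$ so large that their sample second moment matrix is at most twice its expectation with probability at least $1-1/k$.

Now
$$E|\psi_k(\zeta)\eta_k|^q\le2p_k\pi_k^{1-q}s_k^q=2^{1-kq}/k,$$
so Minkowski's inequality gives (A2). The coordinates in (21) are uncorrelated and have positive variances, so (A3) holds. Finally, $E(x\mid\zeta)=\zeta\phi_1$. The model therefore belongs to $\mathcal M_q$, with $K=1$ and $\beta_1$ proportional to $\phi_1$.

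**The sample of size $n_k$.** From now on $n=n_k$ and $k\to\infty$. Let $v$ be the sample vector of $\psi_k(\zeta)$. Outside an event of probability at most
$$n_kp_k\pi_k+n_k\sum_{j>k}p_j\le1/k+2^{-k},$$
we have $X\phi_{m+k}=v$ and $X\phi_{m+j}=0$ for all $j>k$. Since $n_kp_k\to\infty$, Chebyshev's inequality gives $|v|_n^2=(1+o_p(1))E\psi_k(\zeta)^2$. Also $E\eta_k^2\ge1$. Hence, with probability tending to one,
$$|Xu|_n^2\le4\|u\|_\Gamma^2\qquad\text{whenever }\langle u,\phi_1\rangle=0.$$
By (i), we may rescale the estimator so that
$$\hat\beta_1=\phi_1+\hat u,\qquad\langle\hat u,\phi_1\rangle=0,\qquad\|\hat u\|_\Gamma=o_p(1),\qquad|X\hat u|_n=o_p(1).\tag{24}$$

**Contradiction in Case II.** By (24) and Lemma A.1,
$$\hat\lambda_1\le\frac{|(PX\hat\beta_1)^c|_n^2}{|(X\hat\beta_1)^c|_n^2}\xrightarrow{p}\frac14.$$
On the other hand, $Pv=v$. Only a fraction $o_p(1)$ of the entries of $v$ are nonzero, so $|v^c|_n^2=(1+o_p(1))|v|_n^2$. By (23), with probability tending to one,
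$$\hat\lambda_1\ge\frac{A(\phi_{m+k})}{Q(\phi_{m+k})}=\frac{|v^c|_n^2}{|v^c|_n^2+\alpha_n\nu_{m+k}}\xrightarrow{p}1.$$
These two statements are incompatible.

**Contradiction in Case I.** Drop the subscript $k$ from $p_k,s_k,B_k,\pi_k$. Given the responses, the entries of $v$ are independent with mean zero and variance $ps^2$. By (22),
$$E|Pv|_n^2\le(\chi_n+l)ps^2/n=o\{(psB)^2\}.$$
The absolute mean of $v$ is at most $|Pv|_n$. Also $|X\hat\beta_1|_n=O_p(1)$, and $\hat\lambda_1\ge A(\phi_1)/Q(\phi_1)\xrightarrow{p}\lambda_1>0$.

Put $t=\langle\hat u,\phi_{m+k}\rangle$. Equation (5) with $u=\phi_{m+k}$ now gives
$$\langle v,X\hat\beta_1\rangle_n+\alpha_n\nu_{m+k}t=o_p(psB).\tag{25}$$
We evaluate the inner product coordinate by coordinate.

- The first coordinate contributes $\langle v,X\phi_1\rangle_n=(B/s)|v|_n^2=(1+o_p(1))psB$.
- For $2\le j\le m$, we have $\langle v,X\phi_j\rangle_n=O_p(s\sqrt{p/n})=o_p(psB)$ by (22). The corresponding coefficient of $\hat u$ is $o_p(1)$.
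- Coordinates $m+j$ with $j\ne k$ contribute zero, because $\psi_j\psi_k=0$.
- Coordinate $m+k$ contributes $t|v|_n^2=(1+o_p(1))tps^2$.

By (23) and (25), $t=-(1+o_p(1))B/s$. Using (22),
$$\|\hat u\|_\Gamma^2\ge t^2ps^2\frac{1-\pi}\pi\ge(1+o_p(1))\frac k2,$$
which contradicts (24).

Both cases are impossible, so $\liminf_n\alpha_n/\omega_n>0$. Each argument used a single model with $K=1$, which proves the last assertion of the theorem. □

### A.4 Proof of Theorem 4.1

*Proof.* Let $\zeta$ be uniform on $(-1,1)$, and let $y$ be its fractional part. Then $\lambda=\operatorname{var}(G\zeta)/\operatorname{var}(\zeta)$ lies in $(0,1/4]$. The spline space has dimension at least three, so it contains a function $g$ with
$$Eg(y)=0,\qquad E\zeta g(y)=0,\qquad Eg(y)^2=1.$$
Define
$$x=\zeta\phi_1+\sum_{j=2}^m\xi_j\phi_j+\sum_{k\ge1}\{s_kg(y)+\eta_k\}\phi_{m+k}.$$
Here $\zeta$, the random signs $\xi_j$ and the $\eta_k$ are independent. The variable $\eta_k$ takes each of the values $\pm2^{-k}n_k^{1/q}$ with probability $1/(2kn_k)$, and is zero otherwise. Its variance is $\sigma_k^2=4^{-k}\tau_{n_k}/k$, and we put $s_k^2=2^{-k-1}\lambda\sigma_k^2$.

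Choose $n_k\ge2n_{k-1}$ recursively so that $\alpha_{n_k}\nu_{m+k}\le s_k^2/k$. Take it also so large that the sample second moment matrix of $(g(y),\xi_2,\ldots,\xi_m,\eta_1,\ldots,\eta_{k-1})$ is at most twice its expectation with probability at least $1-1/k$. Model (1) and (A2)–(A5) hold, with $\beta_1$ proportional to $\phi_1$.

Let $\langle u,\phi_1\rangle=0$, and put $u_k=\langle u,\phi_{m+k}\rangle$. The Cauchy–Schwarz inequality gives
$$\Big(\sum_ks_ku_k\Big)^2\le\frac\lambda2\sum_k\sigma_k^2u_k^2\le\frac\lambda2\|u\|_\Gamma^2.$$
Since $g(y)$ is uncorrelated with both $\zeta$ and $G\zeta$, for $\beta=a\phi_1+u$ we have
$$\|\beta\|_\Gamma^2=a^2\operatorname{var}(\zeta)+\|u\|_\Gamma^2,\qquad\operatorname{var}(G\langle x,\beta\rangle)\le\lambda a^2\operatorname{var}(\zeta)+\frac\lambda2\|u\|_\Gamma^2.$$
Thus $\phi_1$ is the unique first canonical direction up to scale.

In the sample of size $n=n_k$, all values of all $\eta_j$ with $j\ge k$ vanish with probability at least $1-2/k$. Hence, with probability tending to one, $X\phi_{m+k}=s_k(g(y_i))_{i\le n}$, and $|Xu|_n^2\le2\|u\|_\Gamma^2$ for all $u$ orthogonal to $\phi_1$.

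The first property gives $\hat\lambda_1\ge A(\phi_{m+k})/Q(\phi_{m+k})\xrightarrow{p}1$. If $\hat\beta_1$ were consistent, the second property would give (24), and hence $\hat\lambda_1\le\lambda+o_p(1)$. This is impossible because $\lambda\le1/4$. □
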